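# A Square-Root Threshold for Approximate Equilibria in Routing Games with Fast-Growing Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study atomic routing games in which each edge charges its users a weight times $f(\text{congestion})$. Kannan and Busch showed that $f(x)=2^x$ gives a poly-log price of anarchy for the maximum congestion. We ask how fast $f$ may grow if an approximate pure equilibrium must also be found efficiently. For $f(x)=2^{x^\alpha}$ with $0<\alpha\le1$, the threshold is $\alpha=1/2$, unless the class UEOPL has quasi-polynomial algorithms. For $\alpha\le1/2$, a 22-approximate equilibrium is computable in polynomial time. For $1/2<\alpha<1$, every constant factor is UEOPL-hard under quasi-polynomial reductions. For exponential costs, even the factor $|E|^\delta$ is UEOPL-hard under polynomial reductions, where $E$ is the edge set and $\delta>0$ is a constant. This last result holds with unit weights and for every fixed rational base greater than 1. The hard games list at most two paths for each player.

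## 1 Introduction

In an atomic routing game each of $N$ players selects one path and tries to minimize its own cost. In a *bottleneck* game the quality of the outcome is measured by $C$, the largest number of paths on one edge. If each player pays the largest congestion on its own path, equilibria can be far from optimal [2, 3]. Kannan and Busch [1] proposed charging $\sum_{e\in p_i}2^{C_e}$ instead, where $C_e$ is the congestion of edge $e$. They proved that every equilibrium is then within a poly-log factor of the optimum, and that greedy moves lead to an equilibrium.

Their convergence argument gives no polynomial time bound. This matters, because a guarantee about stable routings is of limited use if no stable routing can be found. Exact equilibria of congestion games are hard to compute [5], so the natural goal is a routing in which no player can improve by more than a factor $\rho$. A constant $\rho$ is achievable for polynomial costs of bounded degree [8]. For arbitrary costs every $\rho$ is hard [6], but that proof uses edges whose cost explodes when a single player joins them. Exponential and sub-exponential costs lie between these two results.

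### 1.1 Contributions

Let edge $e$ charge $w_ef(C_e)$. Define the *growth rate* $\eta_f(x)=\ln\big(f(x+1)/f(x)\big)$, and call a $\rho$-approximate pure equilibrium a *$\rho$-Nash-routing*. The critical growth rate turns out to be $x^{-1/2}$.

**Theorem 1.** *Fix a positive, non-decreasing, efficiently computable function $f$.*

**(a)** *If $\eta_f(x)=O(x^{-1/2})$, then an $O(1)$-Nash-routing can be computed in polynomial time. For $f(x)=2^{x^\alpha}$ with $0<\alpha\le1/2$, the factor is at most 22.*

**(b)** *Suppose that $\eta_f$ is non-increasing, tends to 0, and is $\Omega(x^{-1/2+\epsilon})$ for some $\epsilon>0$. Then, for some $c>0$, finding a $2^{c(\log|E|)^{2\epsilon}}$-Nash-routing is UEOPL-hard under quasi-polynomial reductions. This covers $2^{x^\alpha}$ for $1/2<\alpha<1$, with $2\epsilon=2\alpha-1$.*

**(c)** *If $f(x)=\beta^x$ for a rational $\beta>1$, then, for some $\delta>0$, finding an $|E|^\delta$-Nash-routing is UEOPL-hard under polynomial reductions, even when all weights are 1.*

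*In (b) and (c) each strategy set is an explicit list of at most two paths.*

The class UEOPL contains the P-matrix linear complementarity problem and simple stochastic games [12]. The line instances of [13, 14] make it hard under cryptographic assumptions.

With $\beta=2$, part (c) concerns exactly the games of [1]. For their logarithmic version of the player cost, it makes additive error $\delta\log|E|$ hard. In part (b), one player changes the cost of a shared edge by a factor $1+o(1)$, and yet no constant approximation is tractable. On the positive side, $2^{\sqrt x}$ gives both efficiently computable approximate equilibria and a poly-log approximation of the optimal congestion (Corollary 1).

The main new tool is an *amplifier*. It lets players with small costs force a decision on players with much larger costs, although no single player has much influence on any edge.

### 1.2 Related Work

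Our games are congestion games, so they have Rosenthal's potential [4]. Finding an exact equilibrium in such games is PLS-complete [5]. Skopalik and Vöcking [6] extended this to every polynomial-time computable approximation factor when cost functions are unrestricted. Chien and Sinclair [7] showed that symmetric games reach $(1+\epsilon)$-equilibria quickly if each player changes an edge cost by a bounded factor. For asymmetric games with such bounded jumps, [6] gives exponentially long improvement sequences. Theorem 1(b,c) applies to all algorithms, and to factors far larger than the jump. The complexity of mixed equilibria with affine costs is studied in [18].

Caragiannis, Fanelli, Gravin and Skopalik [8] gave the constant-factor algorithm for polynomial costs. It was extended to general costs in [10, 11]; the time bound in [11] is polynomial in $f(N)/f(1)$. Section 3 uses the method of [8], with phases defined by current costs as in [9]. What we add there is the inequality that holds up to growth rate $x^{-1/2}$.

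Several parts of the reduction have precedents. Circuits with geometrically decreasing weights appear in [6], and gates with undetermined inputs in [17]. Storing points of a line by the binary expansion of their position is related to the constructions of [12, 13, 14]. Our random-sign test is in the spirit of the hardness proofs for discrepancy [16] and for total cost in congestion games [15].

## 2 Definitions

### 2.1 Path Routings

Let $G=(V,E)$ be a graph with positive rational edge weights $w_e$. Player $i$ has a source, a different destination, and a strategy set $\mathcal P_i$ of paths between them. The set is either listed or consists of all such paths. A *routing* $\mathbf p=[p_1,\dots,p_N]$ selects $p_i\in\mathcal P_i$ for each $i$. The number of selected paths through $e$ is $C_e$. We write $C=\max_eC_e$, and $C^*$ for the minimum of $C$ over all routings. Logarithms written $\log$ have base 2.

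### 2.2 Routing Games

Player $i$ pays
$$pc_i(\mathbf p)=\sum_{e\in p_i}w_ef(C_e).$$
"Efficiently computable" means that $f(x)$ can be evaluated to $b$ bits in time polynomial in $x$ and $b$. The routing $\mathbf p$ is a *$\rho$-Nash-routing* if $pc_i(\mathbf p)\le\rho\cdot pc_i(q;\mathbf p_{-i})$ for all $i$ and all $q\in\mathcal P_i$. The *regret* of a player is its cost minus the cost of its best response.

### 2.3 Unique End of Potential Line

UEOPL is the class of search problems that reduce to the following one [12]. We are given circuits $\mathrm{suc},\mathrm{pre}:\{0,1\}^n\to\{0,1\}^n$ and $\mathrm{val}:\{0,1\}^n\to\{0,\dots,2^k-1\}$, with $\mathrm{pre}(0^n)=0^n\ne\mathrm{suc}(0^n)$ and $\mathrm{val}(0^n)=0$. A solution is one of the following:

1. $x$ with $\mathrm{pre}(\mathrm{suc}(x))\ne x$, or $x\neq0^n$ with $\mathrm{suc}(\mathrm{pre}(x))\ne x$;
2. $x\ne\mathrm{suc}(x)$ with $\mathrm{pre}(\mathrm{suc}(x))=x$ and $\mathrm{val}(\mathrm{suc}(x))\le\mathrm{val}(x)$;
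3. $x\ne x'$, neither fixed by $\mathrm{suc}$, with $\mathrm{val}(x)=\mathrm{val}(x')$ or $\mathrm{val}(x)<\mathrm{val}(x')<\mathrm{val}(\mathrm{suc}(x))$.

Say that $x$ is *valid at $t$* if $\mathrm{val}(x)\le t<\mathrm{val}(\mathrm{suc}(x))$. No string is valid at $2^k-1$. We may assume that $0^n$ is valid at 0, since otherwise it is a solution of type 1 or 2. It suffices to find one of two objects.

- A *collision* is a pair of distinct strings valid at the same $t$. This is a solution of type 3.
- An *end* is a string $x$ valid at some $t$ such that neither $x$ nor $x'=\mathrm{suc}(x)$ is valid at $t+1$. Then $\mathrm{val}(\mathrm{suc}(x'))\le t+1=\mathrm{val}(x')$. If neither string has type 1, then $\mathrm{pre}(x')=x\ne x'=\mathrm{pre}(\mathrm{suc}(x'))$. Hence $\mathrm{suc}(x')\neq x'$, and $x'$ has type 2.

## 3 Root-Exponential Games and their Stability

In this section we assume that, for some $K>0$,
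$$f(x)\le f(x+1)\le(1+K/\sqrt x)\,f(x)\qquad(x\ge1).\tag{1}$$
Put $\theta=1+2K(K+1)e^{2K^2+K}$ and $F(x)=f(1)+\dots+f(x)$. Terms with a factor $x=0$ are read as zero.

**Lemma 1.** *For all integers $x,y\ge0$, we have $F(x)-xf(x)+yf(x+1)\le\theta F(y)$.*

*Proof.* By (1), $\sqrt{y+1}f(y+1)-\sqrt yf(y)\le(K+1)f(y+1)$. Summing gives $\sqrt yf(y)\le(K+1)F(y)$.

The case $y=0$ follows from monotonicity. If $y\ge x$, the left side equals
$$F(x)+(y-x)f(x+1)+x\big(f(x+1)-f(x)\big)\le F(y)+K\sqrt xf(x)\le\theta F(y).$$

Let $1\le y<x$, and put $D=\sum_{y<j\le x}(f(x)-f(j))\ge0$. The left side equals
$$F(y)+y\big(f(x+1)-f(x)\big)-D\le F(y)+K\sqrt yf(x)-D.$$
Let $r=\lceil2K\sqrt y\rceil$. If $f(x)>2f(y+r)$, then $y+r<x$ and $D\ge rf(x)/2\ge K\sqrt yf(x)$. Otherwise (1) gives $f(x)\le2e^{2K^2+K}f(y)$, so $K\sqrt yf(x)\le(\theta-1)F(y)$. ∎

For a set $R$ of players, let $b_e$ be the congestion caused by the others, and define
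$$\Phi_R(\mathbf p)=\sum_ew_e\sum_{b_e<j\le C_e}f(j).$$
A move by a player in $R$ changes $\Phi_R$ by exactly the change in that player's cost.

Suppose that $\mathbf p$ and $\mathbf p'$ agree outside $R$. The shifted functions $f(b_e+\cdot)$ satisfy (1), so we can apply Lemma 1 on each edge and sum. Since $\sum_{e\in p_i'}w_ef(C_e(\mathbf p)+1)$ is at least the best-response cost of $i$, we obtain
$$\Phi_R(\mathbf p)\le\theta\,\Phi_R(\mathbf p')+\sum_{i\in R}\mathrm{regret}_i(\mathbf p).\tag{2}$$

**Theorem 2.** *Under (1), a $(4\theta+1)$-Nash-routing is reached from any routing by a sequence of best responses whose length is polynomial in $\theta$ and the input size.*

*Proof.* Let $\tau_0$ be the initial potential of the set of all players. Put $\Lambda=\lceil32(1+K)\theta^2N\rceil$ and $\tau_j=\tau_0\Lambda^{-j}$. Initially all players are active. In phase $j=0,1,\dots$, an active player best-responds whenever

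- (i) its cost is at most $\tau_j$ and its regret exceeds $\tau_{j+1}$, or
- (ii) its cost exceeds $\tau_j$ and it can improve by a factor greater than $2\theta$.

When no such move remains, all active players with cost above $\tau_j$ are frozen for good. Every player is frozen once $\tau_j<f(1)\min_ew_e$. As $f(N)\le e^{2K\sqrt N}f(1)$, there are polynomially many phases.

Consider a phase $j\ge1$ that leads from $\mathbf p$ to $\mathbf p'$, and let $R$ be the set of players that move in it. Their regrets in $\mathbf p$ are at most $\tau_j$. Thus (2) gives $\Phi_R(\mathbf p)\le\theta\Phi_R(\mathbf p')+N\tau_j$.

Insert the players of $R$ on their final paths in the order of their last moves. Each insertion adds to $\Phi_R$ at most the cost that the player had just after its last move. For a move of type (i) that cost is at most $\tau_j$. For type (ii) it is at most the gain of the move divided by $2\theta-1$. Hence
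$$\Phi_R(\mathbf p')\le N\tau_j+\frac{\Phi_R(\mathbf p)-\Phi_R(\mathbf p')}{2\theta-1}.$$
This gives $\theta\Phi_R(\mathbf p')\le\theta N\tau_j+\Phi_R(\mathbf p)/2$, and therefore
$$\Phi_R(\mathbf p')\le\Phi_R(\mathbf p)\le4\theta N\tau_j.\tag{3}$$
Each move gains more than $\tau_{j+1}$, so the phase has at most $4\theta N\Lambda$ moves. Phase 0 has at most $\Lambda$.

Now take a frozen player and any of its paths. On an edge used by $R$ it would pay at most $(1+K)w_ef(C_e)$. So the presence of $R$ adds between 0 and $(1+K)\Phi_R$ to the cost of the path. By (3), all phases after phase $j$ together change that cost by at most
$$\sum_{j'>j}4(1+K)\theta N\tau_{j'}\le\frac{\tau_j}{4\theta}.$$
A player frozen in phase $j$ has some cost $c>\tau_j$ at that time, and its alternatives cost at least $c/(2\theta)$. At the end it pays at most $c+c/(4\theta)$, and its alternatives cost at least $c/(4\theta)$. ∎

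*Proof of Theorem 1(a).* The hypothesis gives (1) with a constant $K$. Best responses are found by enumeration or by shortest paths. To work with rationals, approximate each ratio $f(x+1)/f(x)$ from below, within $1/(200N)$, by a rational that is at least 1. This preserves (1) and changes costs by a factor less than $1.01$. For $2^{x^\alpha}$ with $\alpha\le1/2$ we can take $K=1/2$. Then $4\theta+1=5+6e<21.4$. ∎

**Corollary 1.** *For $f(x)=2^{\sqrt x}$ and unit weights, every 22-Nash-routing has $C\le88C^*+2\log^2|E|$.*

*Proof.* We use the standard comparison with optimal paths. Put $a=44C^*$. Since $f(x+1)\le2f(x)$ for $x\geq0$, summing the equilibrium conditions gives $\sum_e(C_e-a)f(C_e)\le0$. If $C\ge2a$, then $af(C)\le|E|\,af(a)$, so $\sqrt C\le\sqrt a+\log|E|$. ∎

## 4 Hardness Above the Threshold

Fix an instance of the problem in Section 2.3. We use the following parameters.

| Param. | Definition |
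|---|---|
| $M$ | a sufficiently large fixed polynomial in the instance size |
| $\eta,\ W$ | a growth rate $0<\eta\le10^{-6}$, and a multiple of 8 |
| $Q$ | $e^{\eta^2W/300}$, the approximation factor |
| $g(d)$ | $f(7W+d)/f(7W)$, for $-2W\le d\le3W$ |
| $T,\ \ell$ | $T=\lceil20\eta W\rceil$ and $\ell=2^T$ |
| $P$ | the mean of $g(J)$, where $J$ is binomial$(T,1/2)$ |
| $H$ | $\ell PQ^{11}$ |

Both hardness statements follow from one construction. Until Section 4.5, strategies are arbitrary sets of edges.

**Theorem 3.** *Suppose that*
$$\eta\le\eta_f(x)\le2\eta\quad\text{for }5W\le x<10W,\qquad Q\ge4W(W+M).\tag{4}$$
*Given the values of $f$, one can construct in time $2^{O(W)}$ a game with costs $w_ef(C_e)$ such that every $Q$-Nash-routing yields a collision or an end in time $2^{O(W)}$. Each player has at most two strategies, and each edge is available to at most $10W$ players.*

From (4) we get $e^{\eta j}\le g(d+j)/g(d)\le e^{2\eta j}$ for $j\geq0$ within the range of $g$. Consequently,
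$$P\ge e^{\eta T/2}\ge Q^{3000},\qquad g(T)\le2Q^{12000},\qquad e^{\eta(W/8-1)}\ge Q^4,\qquad T+2\le W.\tag{5}$$

A player is either *fixed*, with one strategy, or has two strategies named 0 and 1. The *value* of an edge is $w_ef(C_e)$. Unless stated otherwise, an edge has $7W$ fixed players of its own. Choosing its weight then makes its value any desired multiple of $g(d)$, where $d$ counts its other users. A switch by one player at most doubles a value. A *toll* is an edge that, apart from its fixed players, belongs to a single strategy and adds a chosen constant to its cost.

**Definition 1 (Wire).** A *wire* is a group of $W$ players. Its *bit* is its majority strategy, with ties read as 0. It is *sharp* if at most $W/4$ of its players differ from its bit, and *pure* if none do. A *constant wire* is a pure wire of fixed players.

**Definition 2 (Constraint).** A *constraint* consists of three distinct wires. It is satisfied if exactly one of their bits is 1.

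### 4.1 Outline of Proof

The game holds a binary counter $t$ and a string valid at $t$. A circuit computes a string valid at $t+1$, which forces a zero bit of the counter to become 1. The game can therefore be stable only at an end or a collision.

Each gate of the circuit must have much smaller costs than the players it reads. The difficulty is to carry the result back up to the scale of the counter.

We first build a test whose cost on satisfying assignments is lower than on all unsatisfying ones by a factor $e^{\Omega(\eta^2W)}$. This is where the threshold arises: $W$ random signs move a congestion by about $\sqrt W$, which matters only if $\eta\sqrt W$ is large.

Forcing a solution into one copy of the test takes more than the test's own cost, so one copy cannot amplify. We place copies at the leaves of a binary tree, and put at each internal node a player that must load one of the two subtrees. Whatever these players do, one leaf receives no load, and a weak input can force the solution into it. Stability then spreads the solution up the tree. The approximation factor would allow the error to grow at every level, so auxiliary *boosters* remove it after each step.

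### 4.2 Tests and Gates

Given a constraint, partition its $3W$ players uniformly at random into $W$ triples, each with one player from each wire. Give the triples independent uniform signs $\varepsilon_r$. The resulting *pattern* selects strategy 1 for the players in positive triples and strategy 0 for the rest.

Suppose that $s$ triples are positive, and that $\kappa_r$ players of triple $r$ play 1. The number of players that follow the pattern is
$$2W-s+Y,\qquad\text{where } Y=\sum_r\varepsilon_r(\kappa_r-1).$$
There are at most $8^W$ patterns, and a pattern with parameter $s$ has probability $2^{-W}\binom Ws^{-2}$.

The *test* of the constraint has one edge for each pattern. This edge belongs to the selected strategies, has $5W+s$ fixed players, and has weight equal to the pattern's probability divided by $f(7W)$. If $j$ further players use all edges of the test, then its total value is $\mathbb E\,g(j+Y)$.

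**Lemma 2.** *Let $0\le j\le W$ and $h=\mathbb E\,g(j+Y)/g(j)$.*

*(a) Always $h\le2Q^{2400}$.*

*(b) If each wire differs in at most $W/7200$ players from a pure satisfying assignment, then $h\le2Q$.*

*(c) If some wire is not sharp, or the constraint is violated, then $h\ge Q^{25}/2$.*

*Proof.* Condition on the triples, and let $D$ count those with $\kappa_r\ne1$. We have $g(j+Y)/g(j)\le1+e^{2\eta Y}$, and
$$\mathbb Ee^{2\eta Y}\le\cosh(4\eta)^D\le e^{8\eta^2D}.$$
Part (a) follows from $D\le W$, and part (b) from $D\le W/2400$.

In case (c), a random triple has $\kappa_r\ne1$ with probability at least $1/4$. Indeed, a wire that is not sharp supplies each strategy with probability at least $1/4$, and at most one of the two gives $\kappa_r=1$. If all three wires are sharp, the triple agrees with their bits with probability at least $27/64$. Thus $\mathbb ED\ge W/4$. By the symmetry of $Y$ and Jensen's inequality,
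$$h\ge\tfrac12\mathbb Ee^{\eta|Y|}\ge\tfrac12\mathbb E\cosh(\eta)^D\ge\tfrac12e^{\eta^2W/12}=\tfrac12Q^{25}.\qquad∎$$

The negation of a wire is the same wire with its strategy names exchanged. An *AND gate of scale $\sigma$* on two wires is a new wire. Each of its players has a toll $\sigma g(3W/8)$ on strategy 0. Strategy 1 consists of two new edges of value $\sigma g(d)$, one for each input. Each of these edges also belongs to strategy 0 of all players of that input. An OR gate is obtained by De Morgan's rule.

**Lemma 3.** *Suppose that edges outside each gate add at most its scale to any strategy of its players. Then the following hold in every $Q$-Nash-routing.*

*(a) An AND gate is pure 1 if both inputs are sharp with bit 1. It is pure 0 if at least half of the players of some input play 0.*

*(b) For a Boolean circuit $\Gamma$ whose inputs are wires, $O(|\Gamma|)$ gates give a wire $[\Gamma]$ with two properties. It is pure 0 if $\Gamma$ evaluates to 0 on the input bits. It is pure 1 if $\Gamma$ evaluates to 1 and all inputs are sharp.*

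*Proof.* (a) In the first case, strategy 1 costs at most $3\sigma g(W/4+1)$ and strategy 0 at least $\sigma g(3W/8)$. In the second, strategy 1 costs at least $\sigma g(W/2)$ and strategy 0 at most $2\sigma g(3W/8)$. Both ratios exceed $Q$ by (5).

(b) Push all negations to the inputs, and pass each input literal $\lambda$ through $\mathrm{AND}(\lambda,\lambda)$. False literals become pure 0, and true sharp literals become pure 1. Induction through the remaining monotone circuit, using (a), proves both properties. ∎

### 4.3 The Amplifier

Let $\Sigma$ be a system of at most $M$ constraints on at most $M$ variables, each of which occurs in a constraint. The constraints may also involve existing wires, called *parameters*. The amplifier for $\Sigma$ receives an existing *input wire* $I_{b,a}$ for each variable $b$ and each $a\in\{0,1\}$. The inputs *present* an assignment $z$ if every $I_{b,z_b}$ is pure 1 and every $I_{b,1-z_b}$ is pure 0.

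We describe scale 1. For scale $\sigma$, multiply all weights by $\sigma$. Take a complete binary tree of depth $T$, and let $\ell_v$ be the number of leaves below node $v$. A leaf counts as being below itself.

- **Leaves.** Each leaf $u$ has a wire $(u,b)$ for every variable $b$.
- **Pointers.** Each internal node has one player, whose two strategies *point* to its two children.
- **Output.** There is an output wire. Each of its players has a toll $\ell PQ^{15}$ on strategy 0.
- **Tests.** For each output player $o$, each leaf $u$ and each constraint of $\Sigma$, there is a test on the corresponding wires of $u$ and the parameters. All its edges also belong to strategy 1 of $o$ and to the $T$ pointer strategies that lead toward $u$.
- **Boosters.** For each node $v$, variable $b$ and bit $a$, there is a wire $B_{v,b,a}$. Each of its players has a toll $\ell_vPQ^8$ on strategy 0. On strategy 1 each has its own *reading edge*, of value $\ell_vPQ^{10}g(d)/g(W)$. This edge also belongs to strategy 0 of all players of $I_{b,a}$.
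- **Force edges.** For each $B_{v,b,a}$ and each leaf $u$ below $v$, there is an edge of value $g(d)/g(W)$. It belongs to strategy 1 of all players of $B_{v,b,a}$, and to strategy $1-a$ of all players of $(u,b)$.

A leaf is *good* if its wires are sharp and their bits, together with those of the parameters, satisfy $\Sigma$.

**Lemma 4.** *An amplifier of scale $\sigma$ adds at most $H\sigma$ to any strategy of an input player. Suppose that outside edges add at most $\sigma$ to any strategy of a leaf player, at most $Q^2H\sigma$ to any strategy of an output player, and nothing to pointers and boosters. Then in every $Q$-Nash-routing:*

*(a) if some output player plays 1, then some leaf is good;*

*(b) if the parameters are pure and the inputs present a solution of $\Sigma$, then the output is pure 1.*

*Proof.* Let $\sigma=1$. The reading edges of an input player have total value at most
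$$W\sum_v2\ell_vPQ^{10}=2W(T+1)\ell PQ^{10}\le H.$$

Let $j_u$ count the ancestors of leaf $u$ that point toward it. Whatever the pointers do, $j_u$ is binomial$(T,1/2)$ for a uniformly random leaf. Hence $\sum_ug(j_u)=\ell P$.

(a) Suppose that no leaf is good. By Lemma 2(c), an output player on strategy 1 pays at least $\ell PQ^{25}/2$. Strategy 0 costs at most $2\ell PQ^{15}$, so the player can improve by a factor greater than $Q$.

(b) Let $z$ be the presented solution. Call a player of $(u,b)$ *wrong* if it plays $1-z_b$. Let $Z_v$ be the total value of the tests at the leaves below $v$. A leaf has at most $WM$ tests, so Lemma 2 and $4WM\le Q$ give
$$Z_u\le Q^{2401}g(j_u)\quad\text{for every leaf }u,\tag{6}$$
$$Z_u\le Q^2g(j_u)\quad\text{if each wire of $u$ has at most $W/7200$ wrong players.}\tag{7}$$

*Step 1: force edges are bounded by tests.* Every booster $B_{v,b,1-z_b}$ is pure 0. Indeed, its input is pure 0, so a player on strategy 1 would pay at least $Q^2$ times its toll. The force edges of these boosters therefore have value at most 1, even after a leaf player switches.

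Let $\phi_{v,u,b}$ be the value of the force edge between $B_{v,b,z_b}$ and $(u,b)$. A wrong player of $(u,b)$ pays at least $\phi_{v,u,b}$. By switching it would pay at most $2Z_u+(T+1)+1$. If there is no wrong player, then $\phi_{v,u,b}\le1$. In both cases,
$$\phi_{v,u,b}\le Q^2(Z_u+1).\tag{8}$$

*Step 2: if $Z_v\le\ell_vPQ^4$, then $Z_u\le Q^2g(j_u)$ for every leaf $u$ below $v$.* Suppose that a player of $B_{v,b,z_b}$ plays 0. It pays $\ell_vPQ^8$. Its input is pure 1, so by (5) and (8), switching would cost at most
$$\ell_vPQ^6+2Q^2(Z_v+\ell_v)\le5\ell_vPQ^6.$$
This is an improvement by a factor greater than $Q$. Hence $B_{v,b,z_b}$ is pure 1.

If $(u,b)$ has $m$ wrong players, it follows that $\phi_{v,u,b}=g(W+m)/g(W)\ge e^{\eta m}$. On the other hand, (5), (6) and (8) give $\phi_{v,u,b}\le Q^{14405}$. Thus $m\le49\eta W\le W/7200$, and (7) applies.

*Step 3: induction up the tree.* Follow the path from the root that always takes the child *not* pointed to. We show, from the bottom up, that each node $v$ on this path satisfies
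$$Z_v\le\ell_vPQ^2.\tag{9}$$
No proper ancestor of such a node points toward it. The mean of $g(j_u)$ over the leaves below it is therefore at most $P$. By Step 2, the weaker bound $Z_v\le\ell_vPQ^4$ already implies (9).

The leaf $u$ on the path has $j_u=0$. By (5) and (6), $Z_u\le P$, so (9) holds there. Now let $v$ satisfy (9), and let $v'$ be its sibling. The pointer at their parent pays $Z_{v'}$, and would pay at most $2Z_v$ after switching. Hence
$$Z_v+Z_{v'}\le(1+2Q)Z_v\le\ell_vPQ^4.$$
So the parent satisfies the weaker bound, and therefore (9).

Apply (9) at the root. Strategy 1 of an output player costs at most $2\ell PQ^2+\ell PQ^{13}$, which is less than its toll divided by $Q$. The output is thus pure 1. ∎

### 4.4 The Counter

We now prove Theorem 3. The counter consists of wires $y_1,\dots,y_k$, most significant first. Let $t_j$ be the $k$-bit number that begins with the bits of $y_1,\dots,y_{j-1}$ and continues $10\cdots0$.

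**Systems.** Take a circuit of NOT and AND gates that checks whether $x$ is valid at $t_j$. We convert it to a system $\Sigma_j$ whose parameters are $y_1,\dots,y_{j-1}$ and constant wires. Each occurrence of a constant uses a new constant wire.

- Every input and gate $a$ receives a complement $\bar a$ through the constraint $(a,\bar a,0)$.
- A gate $c=a\wedge b$ becomes $(c,d_1,\bar a)$, $(c,d_2,\bar b)$ and $(d_1,d_2,d_3)$, with new variables $d_1,d_2,d_3$.
- The circuit output $c$ is required to be 1 by $(c,0,0)$.

A valid string extends to exactly one solution $z(x)$, which is easy to compute. An invalid string has no extension. Let $\Sigma_{j,b,a}$ be $\Sigma_j$ with the extra constraint $(z_b,1-a,0)$, which says that $z_b=a$.

**Ladders.** Ladder $j$ has rungs $0,\dots,r_j$, and rung $r$ has scale $Q^r$. A rung $r<r_j$ contains an amplifier for each $\Sigma_{j,b,a}$. The output of that amplifier serves as $I_{b,a}$ for all amplifiers on the next rung. The top rung is a single amplifier for $\Sigma_j$, and its output is $y_j$.

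**Feedback.** A *source* is a leaf of the top amplifier of any ladder, or a set of constant wires holding $0^n$. For a source $u$, let $x_u$ be the string formed by the bits of its $x$-wires. Let $\Gamma_{j,b,a,u}$ be a circuit that reads these wires and $y_1,\dots,y_{j-1}$, and decides whether

> some $x\in\{x_u,\mathrm{suc}(x_u)\}$ is valid at $t_j$ and has $z(x)_b=a$.

The input $I_{b,a}$ on rung 0 of ladder $j$ is the output of a tree of OR gates over the wires $[\Gamma_{j,b,a,u}]$, taken over all sources $u$.

**Scales.** The *mass* of a gadget is the sum of the largest possible values of its edges. A gate or amplifier of scale $\sigma$ has mass $2^{O(W)}\sigma$. There are $2^{O(W)}$ gates, and their number does not depend on the $r_j$.

Process the gates in reverse topological order. Give each a scale equal to the total mass of all rung-0 amplifiers and all gates already processed. Then, for $j=k,\dots,1$, choose the least $r_j\ge1$ such that $Q^{r_j}$ is at least the total mass of all gates and of ladders $j+1,\dots,k$.

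Each step multiplies the total mass by $2^{O(W)}$. Hence all $r_j$, and the logarithms of all scales, are $2^{O(W)}$. This gives the size bound. A test edge has at most $6W+3W+T+1\le10W$ possible users, and the other edges also have at most $10W$.

These scales satisfy the hypothesis of Lemma 3 for all gates, and that of Lemma 4 for all top amplifiers. An amplifier on a lower rung $r$ is touched from outside only at its output, by at most $2M$ amplifiers. They add at most $2MHQ^{r+1}\le Q^2HQ^r$. So Lemma 4 applies everywhere.

Fix a $Q$-Nash-routing. List $0^n$, the strings held by all leaves of all amplifiers, and the successors of these strings. If two distinct listed strings are valid at the same $t_j$, output this collision. Assume from now on that there are none.

**Lemma 5.** *Suppose that $y_1,\dots,y_{j-1}$ are pure. If a source $u$ has sharp wires, and $x_u$ or $\mathrm{suc}(x_u)$ is valid at $t_j$, then $y_j$ is pure 1.*

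*Proof.* Let $x$ be the only listed string valid at $t_j$, and let $z=z(x)$. By Lemma 3, each $[\Gamma_{j,b,z_b,u}]$ is pure 1. By the uniqueness of $x$, each $[\Gamma_{j,b,1-z_b,u'}]$ is pure 0 for every source $u'$, sharp or not. Thus the inputs of rung 0 present $z$.

Suppose that the inputs of a rung $r<r_j$ present $z$. The amplifier for $\Sigma_{j,b,z_b}$ outputs pure 1, by Lemma 4(b). The amplifier for $\Sigma_{j,b,1-z_b}$ has no good leaf, since such a leaf would hold a valid string other than $x$. It outputs pure 0, by Lemma 4(a). So the inputs of rung $r+1$ present $z$. At the top rung, Lemma 4(b) makes $y_j$ pure 1. ∎

*Proof of Theorem 3.* All counter wires are pure, by induction on $j$. Indeed, if some player of $y_j$ plays 1, then the top amplifier of ladder $j$ has a good leaf. This leaf is a sharp source valid at $t_j$, so Lemma 5 makes $y_j$ pure 1.

Let $t$ be the number held by the counter. Some sharp source holds a string $x$ valid at $t$. If $t=0$, take $0^n$. Otherwise $t=t_j$ for the last $j$ with $y_j=1$, and we take a good leaf at the top of ladder $j$.

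In particular $t\ne2^k-1$. Let $j$ be the position of the last zero bit of $t$, so that $t_j=t+1$. Since $y_j$ is pure 0, Lemma 5 shows that neither $x$ nor $\mathrm{suc}(x)$ is valid at $t+1$. Thus $x$ is an end. ∎

### 4.5 Hardness for Sub-Exponential Costs

To obtain a routing game, draw the edges of the construction as vertex-disjoint edges of a graph. Give each player a new source and destination. Join the edges of each strategy into a path, using new *connector* edges that lie on no other path.

*Proof of Theorem 1(b).* We have $\eta_f(10W)^2W=\Omega(W^{2\epsilon})$ and $\eta_f\to0$. So there is a multiple $W_0=O((\log M)^{1/(2\epsilon)})$ of 8 with the following property. For all $W\ge W_0$, the choice $\eta=\eta_f(10W)$ gives $\eta\le10^{-6}$ and $Q\ge4W(W+M)$.

Try $W=W_0,2W_0,4W_0,\dots$. If $\eta_f(5W)>\frac32\eta_f(10W)$ for the first $i$ values, then
$$\Omega\big((2^iW_0)^{-1/2}\big)\le\eta_f(5\cdot2^iW_0)\le(2/3)^i\,\eta_f(1).$$
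Since $3/2>\sqrt2$, this forces $2^i\le W_0^{O(1)}$. Approximate evaluation of $f$ therefore finds a $W=(\log M)^{O(1)}$ with $\eta_f(5W)\le2\eta_f(10W)$. By monotonicity, (4) holds.

Apply Theorem 3, and round the weights up to rationals within a factor 2. Make the connectors so light that they at most double the cost of any strategy. A $(Q/4)$-Nash-routing of the resulting game is a $Q$-Nash-routing of the construction. The running time $2^{O(W)}$ is quasi-polynomial. Finally, $\log|E|=O(W)$ and $\log Q=\Omega(W^{2\epsilon})$, which gives the stated factor. ∎

For $2^{x^\alpha}$ with $1/2<\alpha<1$, the exponent is tight on these instances. Their congestion never exceeds $10W$, so we may take $f$ constant beyond that point. Theorem 2 then applies with $K=(10W)^{\alpha-1/2}$ and achieves the factor $2^{O(W^{2\alpha-1})}=Q^{O(1)}$.

### 4.6 Hardness for Exponential Costs

*Proof of Theorem 1(c).* Choose a rational $q\in(0,1)$ such that $\beta_0=1+q(\beta-1)$ satisfies $\ln\beta_0\le10^{-6}$. Apply Theorem 3 to $\beta_0^x$, with $\eta=\ln\beta_0$ and $W=\Theta(\log M)$. The game has polynomial size. Remove the fixed players by absorbing them into the weights. Each edge $e$ now belongs to a set $A$ of at most $4W$ strategies, all of different players.

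Next we change the base. Replace $e$ by one edge for each non-empty $A'\subseteq A$. This edge belongs to the strategies in $A'$, has weight $w_eq^{|A'|}(1-q)^{|A\setminus A'|}$, and uses the function $\beta^x$. If $e$ had $d$ users, each of them now pays
$$w_e\,q\beta\,(1-q+q\beta)^{d-1}=\frac{q\beta}{\beta_0}\,w_e\beta_0^{\,d}.$$
All costs are multiplied by the same constant, and the size remains polynomial.

Finally we remove the weights. Scale them to be at least 1, and round each up to a power $\beta^m$. Replace the weight $\beta^m$ by $m$ fixed players; each $m$ is polynomially bounded. Add connectors of weight 1. A strategy with $r\ge1$ edges needs $r+1$ connectors, so they at most triple its cost.

A $Q/(3\beta)$-Nash-routing of the final game is therefore a $Q$-Nash-routing of the construction. Since $Q=2^{\Omega(W)}$ and $|E|=2^{O(W)}$, we have $Q/(3\beta)\ge|E|^\delta$ for a constant $\delta>0$. ∎

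## 5 Conclusions

Unless UEOPL has quasi-polynomial algorithms, $2^{\sqrt x}$ is the steepest cost $2^{x^\alpha}$ with $\alpha\le1$ for which constant-factor approximate equilibria can be computed efficiently. With unit weights it already keeps the congestion within $O(C^*+\log^2|E|)$. For exponential games, even a small polynomial factor is UEOPL-hard.

Several questions remain. We prove hardness for UEOPL, and do not know whether the problems are PLS-complete. The reduction for $1/2<\alpha<1$ is quasi-polynomial and uses edge weights. Both reductions restrict the paths available to each player. Finally, Theorem 1 does not settle growth rates such as $x^{-1/2}\log x$, which lie only slightly above the threshold.

## References

1. R. Kannan, C. Busch. Bottleneck routing games with low price of anarchy. arXiv, 2010.
2. R. Banner, A. Orda. Bottleneck routing games in communication networks. *IEEE JSAC* 25(6), 2007.
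3. C. Busch, M. Magdon-Ismail. Atomic routing games on maximum congestion. *Theoret. Comput. Sci.* 410(36), 2009.
4. R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *Int. J. Game Theory* 2, 1973.
5. A. Fabrikant, C. Papadimitriou, K. Talwar. The complexity of pure Nash equilibria. STOC 2004.
6. A. Skopalik, B. Vöcking. Inapproximability of pure Nash equilibria. STOC 2008.
7. S. Chien, A. Sinclair. Convergence to approximate Nash equilibria in congestion games. SODA 2007.
8. I. Caragiannis, A. Fanelli, N. Gravin, A. Skopalik. Efficient computation of approximate pure Nash equilibria in congestion games. FOCS 2011; arXiv:1104.2690.
9. I. Caragiannis, A. Fanelli, N. Gravin, A. Skopalik. Approximate pure Nash equilibria in weighted congestion games: existence, efficient computation, and structure. arXiv:1107.2248.
10. M. Feldotto, M. Gairing, A. Skopalik. Bounding the potential function in congestion games and approximate pure Nash equilibria. WINE 2014.
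11. A. Skopalik, V. Ravindran Vijayalakshmi. Improving approximate pure Nash equilibria in congestion games. arXiv:2007.15520.
12. J. Fearnley, S. Gordon, R. Mehta, R. Savani. Unique end of potential line. *J. Comput. Syst. Sci.* 114, 2020; arXiv:1811.03841.
13. N. Bitansky, O. Paneth, A. Rosen. On the cryptographic hardness of finding a Nash equilibrium. FOCS 2015.
14. P. Hubáček, E. Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. SODA 2017.
15. D. Paccagnan, M. Gairing. In congestion games, taxes achieve optimal approximation. EC 2021.
16. M. Charikar, A. Newman, A. Nikolov. Tight hardness results for minimizing discrepancy. SODA 2011.
17. A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. FOCS 2022.
18. I. Anagnostides, I. Panageas, J. Yan. The complexity of Nash equilibrium in network congestion and coordination games. arXiv:2609.33225, 2026.
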